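# Near-Optimal Cluster Hierarchies in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that, for points in a space of fixed doubling dimension, the best hierarchical clustering can be approximated at all levels simultaneously in polynomial time. For every fixed $\varepsilon>0$, if some hierarchy has cost at most $T_k$ with $k$ clusters for every $k$, the algorithm finds a hierarchy that has cost at most $(1+\varepsilon)T_k$ with at most $(1+\varepsilon)k$ clusters for every $k$. The cost can be the largest cluster diameter, which is the criterion of complete linkage, or the $k$-center, $k$-median, or $k$-means cost.

## 1. Introduction

A *hierarchy* on a set $S$ of $n$ points is a sequence $P_n,\dots,P_1$ of partitions of $S$, where $P_k$ has $k$ clusters and is obtained from $P_{k+1}$ by merging two clusters. (We put $P_k=P_n$ for $k>n$.) A partition is commonly judged by its largest cluster diameter, by its largest cluster radius ($k$-center), or by the sum of the distances or squared distances from the points to their cluster centers ($k$-median and $k$-means). Complete linkage merges greedily for the first of these costs, and Ward's method does so for the last.

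Let $\mathrm{opt}_k$ be the least cost of a partition into $k$ clusters. Optimal partitions for different $k$ need not be nested, so the best that a hierarchy can achieve on $S$ is the ratio

$$\alpha(S)=\min_{P_n,\dots,P_1}\ \max_{k<n}\ \frac{\mathrm{cost}(P_k)}{\mathrm{opt}_k}.$$

Krznaric and Levcopoulos [14] computed the complete linkage hierarchy in the plane in $O(n\log^2 n)$ time, and in $O(n\log n)$ time when each merge may be $1+\varepsilon$ times worse than the best one available. This approximates the greedy rule, which can itself be far from the best hierarchy. For example, place $p$ copies of the points $0,1,1.99,2.99$ on a line, with rapidly growing gaps between the copies. Then $\alpha(S)<1.02$ and $\mathrm{opt}_{2p}=1$, but complete linkage has diameter at least $1.99$ with any number of clusters below $3p$. In fixed dimension its loss is bounded by a constant [1], [12].

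Other algorithms also lose fixed constants. Dasgupta and Long [9] and Charikar et al. [6] obtained the ratio 8 for the diameter and the radius. Plaxton [17] and Lin et al. [15] obtained larger constants for $k$-median and $k$-means. Arutyunova and Röglin [2] proved that, for the diameter, the supremum of $\alpha(S)$ over all metric spaces is $3+2\sqrt2$. For a single level in fixed dimension there are approximation schemes, both for covering [13] and for $k$-median and $k$-means [7], [8], [11]. To our knowledge, no such scheme was known for all the levels of a hierarchy at once.

We consider points in $\mathbb R^d$, or in a metric space of doubling dimension $d$, where $d$ is fixed. For each of the four costs and every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm with the following guarantee. Given any targets $T_1\ge\dots\ge T_{n-1}>0$ that some hierarchy meets, it finds a hierarchy with

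$$\mathrm{cost}(P_{\lfloor(1+\varepsilon)k\rfloor})\le(1+\varepsilon)T_k\qquad\text{for all }k<n.\tag{1}$$

In particular, the right-hand side can be made $(1+\varepsilon)\,\alpha(S)\,\mathrm{opt}_k$ without knowing $\alpha(S)$ or $\mathrm{opt}_k$. For the diameter and the radius the extra clusters are necessary unless P = NP, since a single level is NP-hard to approximate within 1.8 in the plane [10].

The proof also shows that conflicts between levels are local. There is a constant $W$, independent of $n$, such that (1) can be achieved as soon as each window $T_k,\dots,T_{Wk}$ of targets is met by some hierarchy of its own.

Section 2 collects the tools for attaching a fine clustering to a coarse one. Section 3 gives the algorithm, which solves bands of a constant number of levels and joins them. Section 4 solves a band. Section 5 contains the main idea: two bands can be joined without spoiling any level, by letting different regions pass from one to the other at different levels. These sections treat $k$-median and $k$-means, and Section 6 treats diameters and radii.

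## 2. Preliminaries

Throughout, $S$ is a subset of a finite metric space $F$ of permitted centers, and $|xy|$ denotes distance. Balls are closed. We assume that $F$ has *doubling dimension* $d$, that is, every ball can be covered by $2^d$ balls of half the radius. Until Section 6 we fix $z\ge1$ and let

$$\mathrm{cost}(P)=\sum_{C\in P}\ \min_{c\in F}\ \sum_{x\in C}|xc|^z .$$

Thus $z=1$ gives $k$-median and $z=2$ gives $k$-means. Constants hidden by $O(\cdot)$ depend only on $d$ and $z$. Running times count operations on real numbers and are polynomial in $|F|$, with an exponent that may also depend on $\varepsilon$.

Unrestricted centers in $\mathbb R^d$ reduce to this setting. Suppose that a cluster of diameter $\Delta>0$ has optimal center $c$ and average cost $r^z$ per point. Then $\Delta/(2n)\le r\le\Delta$, some point of the cluster is within $r$ of $c$, and moving $c$ by $\varepsilon r$ multiplies the cost by at most $(1+\varepsilon)^z$. So it suffices to put in $F$ a grid of constant size around each point of $S$, at each of $O(n^2\log n)$ scales.

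A set is *$r$-separated* if its pairwise distances exceed $r$. An *$r$-net* of a set is a maximal $r$-separated subset of it. We use two standard facts.

**Fact 2.1.** *For $\lambda\ge1$, a ball of radius $\lambda r$ contains at most $(4\lambda)^d$ points of an $r$-separated set.*

**Fact 2.2** (Shapley and Folkman, see [18]). *Suppose that each of several items has a finite set of vectors in $\mathbb R^\ell$ and a convex combination of them. In polynomial time we can find new convex combinations, with the same sum over all items, such that all but at most $\ell$ items use a single vector.*

(Any vertex of the polytope of solutions has this property.) The mean value theorem gives, for $u,v,s\ge0$ and $0<\sigma\le1$,

$$|u-v|\le\sigma s\quad\Longrightarrow\quad|u^z-v^z|=O(\sigma)(u^z+s^z).\tag{2}$$

**Definition 2.3.** A *plan* on an interval of integers, called *levels*, consists of a partition of $S$ for each level, each refining the next higher one, and a center in $F$ for each cluster. If $c_j(x)$ is the center of the cluster of $x$ at level $j$, the *cost* of that level is $\sum_x|xc_j(x)|^z$.

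For a map $\pi:S\to F$, the *$\pi$-cost* of level $j$ is $\sum_x|\pi(x)c_j(x)|^z$. The *displacement* of $\pi$ is $\Delta=\sum_x|x\pi(x)|^z$. By Minkowski's inequality, the $z$th roots of the cost and the $\pi$-cost differ by at most $\Delta^{1/z}$. Hence, if $\Delta$ and one of the two costs are $O(t)$, the two costs differ by

$$O\big((\Delta/t)^{1/z}\big)\,t.\tag{3}$$

The next lemma makes a plan respect given sets of points, apart from a few cuts.

**Lemma 2.4.** *Consider a plan with at most $\ell$ levels, and let $0<\theta\le1$. Let $X\subseteq S$ be partitioned into linearly ordered sets, called bundles, on each of which $\pi$ is constant. In polynomial time we can cut the bundles into intervals, using at most $2\ell^2/\theta$ cuts, and choose a leader in each interval, so that the following holds. If each point of $X$ takes over the clusters and centers of its leader, then at every level the $\pi$-cost of $X$ grows by a factor of at most $1+\theta$.*

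*Proof.* Let $v_j(x)=|\pi(x)c_j(x)|^z$ and $V_j=\sum_{x\in X}v_j(x)$. Levels with $V_j=0$ can be ignored. Give $x$ the weight $\sum_jv_j(x)/V_j$, so that the total weight is at most $\ell$. Scan each bundle, and cut whenever the next point would bring the current nonempty interval above weight $\theta/\ell$. An interval that ends at a cut, together with the next point, weighs more than $\theta/\ell$. This counts each point at most twice, so there are at most $2\ell^2/\theta$ cuts.

An interval $I$ with leader $y$ contributes the vector $(|I|\,v_j(y))_j$. Averaging over the leaders and summing over the intervals gives $(V_j)_j$. Fact 2.2 therefore fixes the leaders of all but $\ell$ intervals, with a total contribution of at most $V_j$ at level $j$. Each remaining interval has more than one point, and so has weight at most $\theta/\ell$. With its lightest point as leader it contributes at most $\theta V_j/\ell$. $\square$

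We call this *grafting* the bundles onto the plan. It adds no cluster to any level. Put $\pi(x)=x$ outside $X$. If $\Delta$ and the cost of a level are $O(t)$, then by (3) grafting raises that cost by at most

$$O\big(\theta+(\Delta/t)^{1/z}\big)\,t.\tag{4}$$

When the bundles are clusters of a plan on lower levels, we order their points so that all clusters inside them are intervals. Each cut then adds at most one cluster to each lower level, and the two plans become nested.

Bound (4) is useless when $\Delta$ is comparable to $t$. In that case we use the fact that most moves of a point change its cost by about the same amount, whichever center it uses. Fix $A\ge2$ and a set $\Gamma\subseteq F$ of centers.

**Definition 2.5.** A pair $(x,s)$, with $x\in F$ and $s\ge0$, is *sensitive* if two points of $\Gamma$ within distance $As$ of $x$ are more than $s/A$ apart.

**Lemma 2.6.** (a) *For any finite collection of sensitive pairs we can find $O(A^d\log A)|\Gamma|$ balls such that, for each pair $(x,s)$, one of the balls contains $x$ and has radius in $[s,2s)$.*

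(b) *If $(x,s)$ is not sensitive and $|xx'|\le s$, there is a number $\kappa$ such that, for all $c\in\Gamma$,*

$$\big|\,|xc|^z-|x'c|^z-\kappa\,\big|=O(1/A)\,(|xc|^z+s^z).$$

*Proof.* (a) The count resembles the one for well-separated pairs [5]. For each power of two $R$, take an $R$-net of the points $x$ that occur with some $s\in(R/2,R]$. Use the balls of radius $R$ about the net points.

Order $\Gamma$ so that each point is farthest from the set of its predecessors, and call that distance its *gap* (the first gap is infinite). Every point of $\Gamma$ is within $R/(4A)$ of a point whose gap exceeds $R/(4A)$. A net point $y$ has two points of $\Gamma$ within distance $AR$ that are more than $R/(2A)$ apart. Hence two distinct points with gaps above $R/(4A)$ lie within $2AR$ of $y$. The later one has gap at most $4AR$, and we charge $y$ to it. A point of $\Gamma$ is charged for $O(\log A)$ values of $R$, at most $(8A)^d$ times for each.

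(b) Call $c\in\Gamma$ *near* if $|xc|\le As$. Let $\kappa=|xc_0|^z-|x'c_0|^z$ for some near $c_0$, or $\kappa=0$ if there is none. If $c$ is near, then $|cc_0|\le s/A$, and the claim follows from (2). Otherwise $s\le|xc|/A$, and (2) shows that both $|xc|^z-|x'c|^z$ and $\kappa$ are $O(1/A)|xc|^z$ in absolute value. $\square$

The numbers $\kappa$ cancel when two assignments of points to centers are compared:

**Observation 2.7.** *Suppose that two maps $\varphi$ and $\pi$ satisfy*

$$\big|\,|\varphi(x)c|^z-|\pi(x)c|^z-\kappa(x)\,\big|=O(\sigma)\,\big(|\varphi(x)c|^z+E(x)\big)$$

*for all $x\in S$ and $c\in\Gamma$. Let a level be changed, with all old and new centers in $\Gamma$, and with old and new $\varphi$-cost $O(t)$. Then the $\varphi$-cost rises by at most the rise in the $\pi$-cost plus $O(\sigma)\big(t+\sum_xE(x)\big)$.*

## 3. An Outline of the Algorithm

Assume that, for every $k$, some hierarchy meets the targets $T_i$ with $k\le i\le Wk$. The constant $W$ is specified below. (If the assumption is false, the algorithm may give up when a step fails or exceeds its time bound.)

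### 3.1. Levels, Segments, and Bands

Let $\varepsilon\le1$, let $\eta$ be a sufficiently small constant multiple of $\varepsilon$, and put $\gamma=1+\eta$. As with the phases of [14], we work with geometrically growing cost bounds.

First select the index 1. After selecting $k$, let $k'$ be the least index with $T_{k'}<T_k/\gamma$, and select $\lfloor\gamma k'\rfloor$. Stop if $k'$ does not exist or if $\lfloor\gamma k'\rfloor\ge n$. Write the selected indices as $k_1>\dots>k_L=1$, and put $t_j=T_{k_j}$. Then

$$k_j\ge\gamma k_{j+1}\qquad\text{and}\qquad t_{j+1}\ge\gamma t_j .$$

Moreover, each $k$ with $\lfloor\gamma k\rfloor<n$ has a level $j$ with $k_j\le\gamma k$ and $t_j\le\gamma T_k$.

The *load* of level $j$ in a plan is the least $\beta$ such that the level has at most $\beta k_j$ clusters and cost at most $\beta t_j$. It suffices to find a plan on $[1,L]$ with all loads at most $1+O(\eta)$. Refining a partition does not increase its cost, so any hierarchy passing through the partitions of such a plan satisfies (1).

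We need several constants. Choose the integer $w$ so large that

$$\psi(i)=\gamma^{-\max(i,w)/z}\qquad\text{satisfies}\qquad\sum_{i\ge0}\psi(i)\le\eta .$$

Put $A=w\gamma^w/\eta$, let $Q\ge\gamma^w$ be sufficiently large, and put

$$m=\lceil Q^w/\eta\rceil,\qquad B=(m+2)w+1 .$$

After these come the constants $\xi$, $D$, $\delta$, and $K$ of Section 4, then a sufficiently large $K_0$, and finally $W=Q^{2B}K_0$. Each constant depends only on $d$, $z$, $\eta$, and its predecessors.

There is a *break* between levels $j$ and $j+1$ if $k_j\ge Qk_{j+1}$ or $t_{j+1}\ge Qt_j$. The breaks divide $[1,L]$ into *segments*. A *band* is an interval of at most $2B$ levels in one segment whose top level $b$ has $k_b\ge K_0$. Within a band, the $k_j$ and the $t_j$ vary by factors of at most $Q^{2B}$. By our assumption, every band has a plan with loads at most 1.

### 3.2. Extending a Plan Downward

The following lemmas are proved in Sections 4 and 5. All three constructions take polynomial time.

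**Lemma 3.1.** *For any band we can compute a plan with all loads at most $1+O(\eta)$.*

In the next two lemmas we are given a plan on $[a,L]$ with loads $\beta_j\le2$, and we put $\ell=L-a+1$.

**Lemma 3.2.** *Suppose that there is a break just below $a$ and that $[a',a-1]$ is a band. We can compute a plan on $[a',L]$ whose load at level $j$ is at most*

- *$1+O(\eta)$ for $j<a$;*
- *$\beta_j+O\big(\psi(j-a)+\eta/\ell^2\big)$ for $j\ge a$.*

**Lemma 3.3.** *Suppose that $a'<a$, that $b=a+B-1$, and that $[a',b]$ is a band. We can compute a plan on $[a',L]$ whose load at level $j$ is at most*

- *$1+O(\eta)$ for $j<a$;*
- *$\max(1,\beta_j)+O(\eta)$ for $a\le j\le b$;*
- *$\beta_j+O\big(\psi(j-b+w)+\eta/\ell^2\big)$ for $j>b$.*

For $a>1$, let $\mathrm{next}(a)$ be the larger of $a-B$ and the lowest level of the segment containing $a-1$. Let $q$ be the lowest level with $k_q<K_0$. The algorithm is as follows.

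1. If $q$ is the lowest level of a segment, set $a=q$. Otherwise set $a=\mathrm{next}(q)$.
2. Compute a plan on $[a,L]$ by enumeration.
3. While $a>1$, let $a'=\mathrm{next}(a)$. Apply Lemma 3.2 if there is a break just below $a$, and Lemma 3.3 otherwise. Then set $a=a'$.

In Step 2 we have $k_a\le Q^BK_0$. So a plan with loads at most 1 exists, and it has a constant number of levels and clusters. We try all trees with at most $k_j$ nodes at level $j$, and all choices of centers for the nodes. It remains to assign each point to a node of level $a$. Round the cost of a point at level $j$ up to a multiple of $\eta t_j/n$. A dynamic program over the points lists all attainable cost vectors with entries at most $2t_j$, and there are polynomially many of these. This gives loads at most $1+\eta$.

In Step 3, if there is no break just below $a$, then $a$ was obtained by subtracting $B$. Hence the levels $a-1,\dots,a+B-1$ lie in one segment and below $q$, so Lemma 3.3 applies.

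### 3.3. Analysis of the Error

Each level $j$ is created with load at most $1+O(\eta)$. The intervals $[a,b]$ of different applications of Lemma 3.3 are disjoint, so the middle case of that lemma affects $j$ at most once. All other increases come from distinct values of $a$, and they add up to

$$O\Big(\sum_{i\ge0}\psi(i)+\sum_{\ell\ge1}\eta/\ell^2\Big)=O(\eta).$$

By induction the loads therefore stay at most $1+O(\eta)\le2$. We obtain the following theorem.

**Theorem 3.4.** *Fix the doubling dimension $d$, the exponent $z\ge1$, and $\varepsilon>0$. There are a constant $W$ and a deterministic polynomial-time algorithm with the following property. Let $T_1\ge\dots\ge T_{n-1}>0$, and suppose that for every $k$ some hierarchy of $S$ has $\mathrm{cost}(P_i)\le T_i$ for all $i<n$ with $k\le i\le Wk$. Then the algorithm returns one hierarchy satisfying* (1).

## 4. Solving a Band

Let $[a,b]$ be a band. We contract $S$ to a number of units proportional to $k_b$, and divide the units into groups of constant size that can be clustered independently.

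### 4.1. Units

We use the radii of Mettu and Plaxton [16]; see also [3]. Put $\tau=\xi t_a/k_a$, where $\xi\le1$ is a small constant. For $x\in S$, let $r(x)$ be the least $r$ such that the ball of radius $r$ about $x$ contains at least $\tau/r^z$ points of $S$.

Scan $S$ in order of increasing $r(x)$, and make $x$ an *anchor* unless an earlier anchor is within distance $4r(x)$. Let $\pi(x)$ be an anchor nearest to $x$, so that $|x\pi(x)|\le4r(x)$. The *unit* of an anchor $p$ is $\pi^{-1}(p)$, and $n_p$ denotes its size. We identify units with their anchors.

**Lemma 4.1.** (a) *The number of units is $N\le2k_a/\xi$.*

(b) *The displacement of $\pi$ is $O(t_a)$.*

(c) *Distinct anchors $p$ and $q$ satisfy $|pq|>(\tau/n_p)^{1/z}$.*

(d) *A ball of radius $R$ contains $O(\tau/R^z)$ points $x\in S$ with $|x\pi(x)|\ge R/2$.*

*Proof.* Distinct anchors satisfy $|pq|>4\max(r(p),r(q))$. So the points within $r(p)$ of $p$ belong to its unit, and $n_p\,r(p)^z\ge\tau$. This gives (c).

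Fix a clustering with $k_a$ centers and cost at most $t_a$. The balls of radius $2r(p)$ about the anchors are disjoint, and at most $k_a$ of them contain a center. In each of the others, the points within $r(p)$ of $p$ cost at least $\tau$ in total. Thus $N\le k_a+t_a/\tau$, which gives (a).

Let $C$ be one of these clusters, with center $c$ and average cost $s^z$ per point. At least half of $C$ is within $2s$ of $c$. Hence, for $x\in C$,

$$r(x)\le\max\big(|xc|+2s,\ (2\tau/|C|)^{1/z}\big).$$

Summing gives $\sum_xr(x)^z=O(t_a+k_a\tau)=O(t_a)$, and (b) follows.

Each point counted in (d) has $r(x)\ge R/8$, so fewer than $\tau(16/R)^z$ points lie within $R/16$ of it. An $(R/16)$-net of the counted points has at most $64^d$ members. $\square$

### 4.2. Groups

Put $\Lambda=Bt_b/(\eta k_b)$. The *range* of a unit $p$ is the ball about $p$ of radius $R_p=(\Lambda/n_p)^{1/z}$. It consists of the centers for which the unit has $\pi$-cost at most $\Lambda$. By Lemma 4.1(c),

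$$|pq|>R_p/D\qquad\text{for all distinct anchors }p,q,\tag{5}$$

where $D=(BQ^{4B}/(\eta\xi))^{1/z}$. Choose the constant $\delta>0$ so small that $(1-\delta)^{-z}\le1+\eta$ and $\delta N\le\eta k_b/m$. This is possible by Lemma 4.1(a). The next lemma adapts the ball separators of Bhattiprolu and Har-Peled [4], which were applied to a single level in [8].

**Lemma 4.2.** *Assume* (5). *There is a constant $K$, depending only on $d$, $D$, and $\delta$, for which we can do the following in polynomial time. We divide the units into at most $\delta N$ loose units and a sequence of at most $\delta N+1$ groups of at most $K$ units each. For each group $G$ except the last we choose a point $o_G$. If $p\in G$, if $q$ is in a later group, and if the ranges of $p$ and $q$ meet, then*

$$(1-\delta)\,|qo_G|<|qc|\qquad\text{for every }c\text{ in the range of }p.$$

*Proof.* Let $\sigma=\delta/(4\cdot24^d)$, and let $K'\ge(2/\delta)\big(8D/(\sigma\delta)\big)^d$ be an integer. As long as at least $K'$ anchors remain, take a smallest ball that is centered at a remaining anchor and contains at least $K'$ remaining anchors. Let $o$ be its center and $g$ its radius. By minimality and Fact 2.1, at most $K=24^dK'$ remaining anchors lie within $3g$ of $o$.

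Say that a radius $\rho\in[g,2g]$ *hits* a remaining anchor $p$ if $|op|\le2g/\delta$ and $\big||op|-\rho\big|\le R_p$. By (5) and Fact 2.1, any radius hits at most $(8D/(\sigma\delta))^d\le\delta K'/2$ anchors with $R_p\ge\sigma g$. An anchor with $R_p<\sigma g$ is hit by at most a fraction $2\sigma$ of the radii, and only if it lies within $3g$ of $o$. Since $2\sigma K=\delta K'/2$, some $\rho$ hits at most $\delta K'$ anchors in all. We find it by a sweep.

Make the hit anchors loose. Let the other remaining anchors within $\rho$ of $o$ form the next group $G$, with $o_G=o$, and remove both sets. This removes at least $K'\ge1/\delta$ anchors, which gives the stated counts. The anchors left at the end form the last group.

The range of any $p\in G$ lies within distance $\rho\le2g$ of $o$. If it meets the range of a unit $q$ in a later group, then $|oq|>2g/\delta$, because $q$ was not hit. Hence $|qc|\ge|qo|-2g>(1-\delta)|qo|$ for every $c$ in the range of $p$. $\square$

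### 4.3. Split Plans

From now on each loose unit also counts as a group, without a point $o_G$. Call a plan *split* if the following hold.

1. Each cluster is a union of units. It is either *local*, that is, contained in one group, or the *sink* of a group $G$, with center $o_G$. A group has at most one sink per level.
2. A unit in the sink of $G$ stays in the sink of $G$ at all higher levels.
3. No unit has $\pi$-cost above $2\Lambda$ at any level.

A sink may collect units from many groups. There are at most $\eta k_b/m$ sinks.

**Lemma 4.3.** *Consider a plan on an interval within the band, with $\pi$-cost $O(t_j)$ at level $j$. Suppose that at most $\eta k_b$ units are divided among several clusters. We can turn it into a split plan with $O(\eta)k_b$ more clusters per level, so that the $\pi$-cost of each unit at each level grows by a factor of at most $1+\eta$.*

*Proof.* *Detach* every unit that is loose, is divided, or has its center outside its range at some level. There are $O(Bt_b/\Lambda)=O(\eta)k_b$ units of the last kind. At all levels, a detached unit becomes a cluster of its own, centered at its anchor.

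Let the *owner* of an original cluster be the earliest group having an undetached unit in it. The owner can only become earlier as we go up. An undetached unit $q$ stays in its cluster as long as its own group is the owner. At the first level where the owner is an earlier group $G$, the unit enters the sink of $G$ for good. Each original cluster leaves at most one local cluster, and the units of that local cluster move together. So the partitions remain nested.

Let $p\in G$ be an undetached unit in the original cluster of $q$ at the level where $q$ enters the sink. From that level on, the original center $c$ of $q$ lies in the ranges of both $p$ and $q$. By Lemma 4.2, $|qo_G|^z\le(1+\eta)|qc|^z$. $\square$

*Proof of Lemma* 3.1. We first show that a good split plan exists. Take a plan on the band with loads at most 1. Its $\pi$-costs are $O(t_j)$ by Lemma 4.1(b). Graft the units onto it with $\theta=\eta$, which divides at most $8B^2/\eta\le\eta k_b$ units. Then apply Lemma 4.3. Level $j$ now has at most $(1+O(\eta))k_j$ clusters, and its $\pi$-cost has risen by at most $O(\eta)t_j$.

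To bound the true cost, let $\Gamma$ consist of all old and new centers, so that $|\Gamma|=O(Bk_a)$. Put $s(x)=|x\pi(x)|$. By Lemmas 2.6(a) and 4.1(d), the sum of $s(x)^z$ over the sensitive pairs $(x,s(x))$ is

$$O(A^d\log A)\,|\Gamma|\,\tau=O(\xi BA^d\log A)\,t_a .$$

We choose $\xi$ so that this is at most $\eta^zt_a$.

Now apply Observation 2.7 with $\varphi$ the identity and $\sigma=\eta$. For a sensitive pair, (2) allows $\kappa(x)=0$ and $E(x)=(s(x)/\eta)^z$. For any other pair, Lemma 2.6(b) allows $E(x)=s(x)^z$. Thus $\sum_xE(x)=O(t_a)$, and the cost of level $j$ is at most $(1+O(\eta))t_j$.

It remains to find such a split plan. For one group, we can list in polynomial time all choices of its local clusters, their centers, and the sinks that its units enter at each level. The choices for different groups can be combined freely. Each choice contributes a number of local clusters and a cost to each of at most $2B$ levels. After rounding these costs up to multiples of $\eta t_j/n$, a dynamic program over the groups finds a split plan with loads at most $1+O(\eta)$. $\square$

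## 5. Joining Two Plans

We call the given plan on $[a,L]$ the *upper plan*. The split plan that Lemma 3.1 computes for the band is the *lower plan*. Every grafting in this section uses $\theta=\eta/\ell^2$, and so makes at most $2\ell^4/\eta$ cuts. If $b$ is the top level of the band, then $\ell\le B+\log_\gamma k_b$. Hence, for large $K_0$, any $m+2$ graftings make at most $\eta k_b/m$ cuts in all.

### 5.1. Joining at a Break

*Proof of Lemma* 3.2. Put $e=a-1$. If $t_a\ge Qt_e$, graft the clusters of level $e$ onto the upper plan, mapping each point to its center at level $e$. The displacement is $O(\gamma^{-w}t_a)$, and (4) gives the claim.

Otherwise $k_e\ge Qk_a$. Here the clusters of level $e$ may be too expensive to move, but we can afford to divide them. Let $\Gamma$ consist of the centers on the lowest $w$ levels of the upper plan, so that $|\Gamma|\le2wk_a$.

Let $h\ge a'$ be the lowest level with $t_h\ge\gamma^{-w}t_e$. Then $e-h\le w$. The *base clusters* are the clusters of level $h-1$, or, if $h=a'$, the single points, each its own center. Let $\varphi(x)$ be the center of the base cluster of $x$. The displacement of $\varphi$ is $O(\gamma^{-w}t_e)$. Put

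$$s(x)=\max_{h\le i\le e}|\varphi(x)c_i(x)| .$$

This function is constant on base clusters, and $\sum_xs(x)^z=O(wt_e)$.

Apply Lemma 2.6(a) to the sensitive pairs $(\varphi(x),s(x))$. For each resulting ball, of radius $R$ say, fix an $(R/A)$-net of the concentric ball of radius $2R$. For a base cluster with a sensitive pair, take its ball and round each of $\varphi(x),c_h(x),\dots,c_e(x)$ to a nearest net point. Each moves by at most $2s(x)/A$. The ball and the rounded points form the *type* of the base cluster. The number of types is at most

$$O(A^d\log A)\,|\Gamma|\,(8A)^{d(w+2)},$$

which is at most $\eta k_e$ when $Q$ is large enough.

At each level $h,\dots,e$, remove these base clusters from their clusters. Let those of one type form a new cluster, with the rounded center for that level. The partitions remain nested. By Minkowski's inequality, the $z$th root of the cost of level $i\ge h$ rises by at most

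$$O\big((wt_e)^{1/z}/A\big)=O(\eta)\,t_i^{1/z}.$$

So the loads of the lower plan remain at most $1+O(\eta)$.

Let $\pi(x)$ be the rounded $\varphi(x)$ if $x$ is in a new cluster, and $c_e(x)$ otherwise. This map is constant on the clusters of level $e$, and has displacement $O(t_e)$. Graft these clusters onto the upper plan. For $j\ge a+w$, the claimed bound follows from (4).

For $a\le j<a+w$, Observation 2.7 applies with $\sigma=1/A$ and $E(x)=s(x)^z$. This follows from (2) for points in new clusters, and from Lemma 2.6(b) for the others. The $\varphi$-cost therefore rises by at most $O(\theta+w/A)t_j$. By (3), passing between the cost and the $\varphi$-cost loses $O(\gamma^{-w/z})t_j$. Both $w/A$ and $\gamma^{-w/z}$ are at most $\psi(j-a)$. $\square$

### 5.2. Joining Inside a Segment

By (4), a cluster of the lower plan can join the upper plan almost for free if it first waits, unchanged, for $w$ levels. If all clusters waited together, those levels could have $Q^w$ times too many clusters. We therefore let only a fraction $1/m$ of them wait at a time. This requires a division of $S$ into $m$ parts that both plans nearly respect, and the groups provide one.

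*Proof of Lemma* 3.3. Use the units, the groups, and the map $\pi$ of the band $[a',b]$. Put $e_r=a+rw$ for $1\le r\le m+1$, so that $e_{m+1}=b-w$. The displacement of $\pi$ is $O(t_a)$. By (3), at a level $j\ge e_1$ the cost and the $\pi$-cost differ by $O(\psi(j-a))t_j=O(\eta)t_j$.

*Preparing the upper plan.* Discard its levels below $e_1$, and modify it in three steps.

1. Graft the units onto it.
2. Apply Lemma 4.3 to the levels $e_1,\dots,b$, keeping the intervals of a divided unit as separate clusters. Use the result up to level $b-w$. On the levels $b-w+1,\dots,b$, keep the sinks as they are at level $b-w$, and return all other points to their clusters from Step 1.
3. Graft the sinks onto the levels above $b$, mapping each of their points to the center of its sink.

The result is a plan, because at level $b-w$ every cluster other than a sink is contained in a cluster from Step 1. The cost bound of Lemma 4.3 holds up to level $b$ for each unit in a sink. Hence the loads on $[e_1,b]$ are at most $\beta_j+O(\eta)$. The displacement in Step 3 is $O(t_{b-w})$. By (4), the load of a level $j>b$ has risen by at most $O(\theta+\psi(j-b+w))$.

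*Assigning ranks.* For each level $j\in[e_1,b-w]$, record four numbers for each group. They are its number of local clusters and the $\pi$-cost of its units, both in the lower plan and in the split plan given by Lemma 4.3 in Step 2. (Clusters added by cuts are counted separately below.) The recorded counts are at most $K$, and the recorded costs are at most $2K\Lambda$.

We give each group a *rank* in $\{1,\dots,m\}$. Spreading every group evenly over the ranks would give each rank exactly $1/m$ of each total. By Fact 2.2, in dimension $4Bm$, we can keep these shares while only $4Bm$ groups remain spread. Give those groups arbitrary ranks. Recall that $\Lambda\le BQ^{2B}t_a/(\eta k_b)$. So for large $K_0$, each rank exceeds its share of a count by at most $\eta k_b/m$, and its share of a cost by at most $\eta t_a/m$. Let $S_r$ be the set of points in groups of rank $r$.

*The combined plan.* Divide each sink of the lower plan according to the ranks of its points. The points of $S_r$ then behave as follows.

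- Up to level $e_r$ they follow the lower plan.
- Strictly between levels $e_r$ and $e_{r+1}$ they *wait*, keeping their clusters and centers from level $e_r$.
- From level $e_{r+1}$ on they have *joined* the upper plan. For this we graft their clusters of level $e_r$ onto the levels $e_{r+1},\dots,L$ of the prepared plan, mapping each point to its center at level $e_r$.

These partitions are nested. The leaders of the points of $S_r$ lie in $S_r$, so rank $r$ uses only those upper clusters that already met $S_r$. Sinks and cuts contribute $O(\eta)k_b$ clusters to any level, even if each is counted once per rank. In particular, the loads below $e_1$ are at most $1+O(\eta)$.

Consider a level $j\in[e_1,b-w]$ at which $i$ ranks have joined. At most one rank $r$ is waiting. It has

$$O(k_{e_r}/m)=O(Q^wk_j/m)=O(\eta)k_j$$

local clusters, and $\pi$-cost $O(t_{e_r}/m)=O(\eta)t_j$. By the choice of ranks, the number of clusters at level $j$ is therefore at most

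$$\Big(\frac im\,\beta_j+\frac{m-i}{m}+O(\eta)\Big)k_j\le\big(\max(1,\beta_j)+O(\eta)\big)k_j .$$

Before the graftings of the joined ranks are taken into account, the same calculation bounds the $\pi$-cost, and hence the cost, by $(\max(1,\beta_j)+O(\eta))t_j$.

These graftings act on disjoint sets, so (4) applies to all of them together. If $i\ge1$ ranks have joined, their total displacement is

$$O\Big(t_a+\sum_{r\le i}t_{e_r}/m\Big)=O(t_{e_i}).$$

Since $e_i\le j-w$, they add $O(\eta)t_j$ to the cost.

Above level $b-w$ all ranks have joined. There the combined plan is the prepared plan after graftings of total displacement $O(t_{e_m})$. By (4), they add $O(\eta)$ to the load for $j\le b$, and $O(\theta+\psi(j-b+w))$ for $j>b$. $\square$

This completes the proof of Theorem 3.4.

## 6. Diameters and Other Measures

We now turn to the complete linkage criterion. Call a function $f$ on the nonempty subsets of $S$ a *measure* if it is computable in polynomial time and, for some constant $\mu$:

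1. $f(C)$ is at least the diameter of $C$, and $f$ is zero on single points;
2. $f(C)\le f(C')+\mu r$ whenever each point of $C$ is within distance $r$ of some point of $C'$.

Taking $r=0$ shows that $f$ is monotone. The diameter is a measure, and so is twice the radius, with centers in $F$ or in $\mathbb R^d$. In the plane, the perimeters of the convex hull and of the smallest enclosing axis-parallel rectangle are measures too; such criteria were suggested in [14]. In this section $\mathrm{cost}(P)=\max_{C\in P}f(C)$, and hidden constants may depend on $\mu$.

**Theorem 6.1.** *For fixed $d$, $\mu$, and $\varepsilon>0$, Theorem* 3.4 *also holds for this cost.*

*Proof.* We use the algorithm and analysis of Section 3, with $z=1$ in the definition of $\psi$. Plans no longer need centers. To graft, let each bundle follow any one of its points, without cuts. If the bundles have diameter at most $\Delta$, this raises the cost of a level by at most $\mu\Delta$. We must supply Step 2 of the algorithm and the three lemmas.

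For levels starting at $a$, let the anchors form an $\eta t_a$-net of $S$, and put each point in the unit of a nearest anchor. Since $S$ can be covered by $k_a$ sets of diameter at most $t_a$, there are $N\le(4/\eta)^dk_a$ units. Grafting them costs $O(\eta)t_a$. In Step 2 of the algorithm $N$ is constant, so we try all plans whose clusters are unions of units.

*Lemma* 3.1. For a band $[a,b]$, apply Lemma 4.2 with all $R_p=3t_b$ and with $D=3Q^{2B}/\eta$. Graft the units onto any plan with loads at most 2. Its clusters within the band then have diameter at most $3t_b$. After the loose units are detached, every cluster lies in one group. Otherwise some anchor $q$ would be in the range of an anchor of an earlier group $G$, and Lemma 4.2 with $c=q$ would give $(1-\delta)|qo_G|<0$. So there are no sinks. The dynamic program admits only clusters of measure at most $(1+2\mu\eta)t_j$ at level $j$, and keeps track of their numbers.

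*Lemma* 3.3. Use the construction of Section 5.2, without sinks, balancing only the numbers of clusters. The count is unchanged. A waiting cluster has measure at most $(1+O(\eta))t_{e_r}$. Grafting the units adds $O(\eta t_a)$ to the cost of a level, and grafting the first $i$ ranks adds $O(t_{e_i})$. These are the required bounds.

*Lemma* 3.2. If $t_a\ge\gamma^wt_e$, graft the clusters of level $e$ directly. Otherwise $k_e\ge Qk_a$. Define $h$ and the base clusters as in Section 5.1. We classify the base clusters by shape, as in the proof of Lemma 5.3 of [14].

Put $u=\eta\gamma^{-w}t_e$, so that $\eta\gamma^{-2w}t_a\le u\le\eta t_h$. By Fact 2.1, a $u$-net of $S$ has at most a constant times $k_a$ points. The *type* of a base cluster is the set of net points within distance $u$ of it. Types are nonempty and have diameter $O(u/\eta)$. So their number is also at most a constant times $k_a$, where the constant does not depend on $Q$. For large $Q$ there are at most $k_e$ types.

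On the levels $h,\dots,e$, use the partition that unites base clusters of equal type. Such a union lies within distance $2u$ of any one of its base clusters. Its measure is therefore at most $(1+O(\eta))t_h$, and is also $O(\gamma^{-w}t_e)$. Grafting these unions raises the cost of a level $j\ge a$ by at most $O(\gamma^{-w}t_e)=O(\psi(j-a))t_j$. $\square$

Finally, we remove the need for given targets.

**Corollary 6.2.** *Fix the doubling dimension, $\varepsilon>0$, and any cost covered by Theorem* 3.4 *or* 6.1. *In deterministic polynomial time we can compute a hierarchy with*

$$\mathrm{cost}(P_{\lfloor(1+\varepsilon)k\rfloor})\le(1+\varepsilon)\,\alpha(S)\,\mathrm{opt}_k\qquad\text{for all }k<n.$$

*Proof.* Every nonzero cost is within a factor $O(n)$ of the $z$th power of a distance in $F$ (with $z=1$ for a measure). So we can list a set $V$ of polynomially many numbers that meets $[v,(1+\varepsilon)v]$ for every nonzero cost $v$.

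For each $k$ and each $v\in V$, run the algorithm with target $v$ for all indices $i\ge k$ and a very large target for $i<k$. Let $T_k$ be the least cost of a partition with at most $k$ clusters found in any of these runs, and put $T_k=0$ for $k\ge n$. Then

$$T_k\ge\mathrm{opt}_k\qquad\text{and}\qquad T_{\lfloor(1+\varepsilon)k\rfloor}\le(1+\varepsilon)^2\,\mathrm{opt}_k .$$

Let $\lambda^*$ be the least number for which some hierarchy meets all the targets $\lambda^*T_k$. Then $\lambda^*\le\alpha(S)$, and $\lambda^*$ is a cost divided by some $T_i$. Run the algorithm on the targets $\lambda T_k$ for all $\lambda=v/T_i$ with $v\in V$ and $i<n$. Keep the output for the least $\lambda$ that satisfies its guarantee. This $\lambda$ is at most $(1+\varepsilon)\alpha(S)$. Using the guarantee at index $\lfloor(1+\varepsilon)k\rfloor$, we get

$$\mathrm{cost}(P_{\lfloor(1+\varepsilon)^2k\rfloor})\le(1+\varepsilon)^4\,\alpha(S)\,\mathrm{opt}_k .$$

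Rescaling $\varepsilon$ completes the proof. $\square$

## 7. Final Remarks and Further Research

No extra clusters are used for $k<1/\varepsilon$. They can be avoided for all $k$ when the targets vary slowly. For instance, if $T_k$ is proportional to $k^{-s}$ for a fixed $s$, then (1) gives $\mathrm{cost}(P_k)\le(1+2\varepsilon)^{s+1}T_k$. For general targets, the hardness result of [10] concerns only the diameter and the radius. We do not know whether the extra clusters are necessary for $k$-median and $k$-means.

The constants in the proof, and hence the exponent of the running time, are very large. Greedy hierarchies in the plane [14] and near-optimal single levels [7] can be computed in near-linear time. It remains open whether (1) can be achieved that quickly for all four costs.
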